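# Approximating the Stable Marriage Problem with Short Ties on One Side

Claude

*Autonomous unpublished manuscript*

**Abstract** A largest weakly stable matching for incomplete lists with ties can be approximated within $1+1/\mathrm e$ if one side has no ties, and within $(3L-2)/(2L-1)$ if the ties of both sides have length at most $L$. We consider the case where the ties of one side have length at most $L\ge2$ and those of the other side are arbitrary, for which no constant ratio below $3/2$ was known. We give a polynomial-time algorithm with ratio $3/2-1/(4L)$ for $L\ge3$ and $1+1/(4-2\ln2)$ $(<1.3826)$ for $L=2$. The same algorithm has ratio $2-1/(1+\ln2)$ $(<1.4094)$ if every acceptable pair is ranked without a tie by at least one of its two members. Each of these ratios equals the integrality gap of the standard linear program on its class of instances. The ratios for short ties on one side also hold for the hospitals/residents problem.

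**Keywords** stable marriage · ties and incomplete lists · hospitals/residents problem · approximation algorithm · linear programming · integrality gap

## 1 Introduction

In the *stable marriage problem* [9], men and women rank members of the opposite sex. We look for a matching in which no man and woman would both be strictly better off together. Such a matching exists even if the lists are incomplete and contain ties, but its size then depends on how the ties are resolved. Finding a largest one, the problem *MAX SMTI*, is NP-hard [16]. The best known constant approximation ratio is $3/2$ [17].

Better ratios are known under two kinds of restriction. The first is that one sex has no ties. Here Király [12] obtained the ratio $3/2$, and Iwama, Miyazaki, and Yanagisawa [11] reduced it to $25/17$ by letting a linear program (LP) guide the Gale-Shapley algorithm. After further improvements [2, 6, 10], Lam and Plaxton [14] reached $1+1/\mathrm e$. The second restriction is that all ties, on both sides, have length at most $L$. Here Koenemann, Pashkovich, and Tofigzade [13], extending [3, 10], obtained $\frac{3L-2}{2L-1}=\frac32-\frac1{4L-2}$.

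Both lines of work end at the two integrality gap instances of [11, Sec. 5]. In the first instance the men have no ties and the women have long ones, and the gap tends to $1+1/\mathrm e$. In the second, the ties of both sexes grow together and the gap tends to $3/2$. This raises the question of what happens between the two. Does a gap near $3/2$ require long ties on both sides? Or is the advantage of the one-sided case lost as soon as a man may be indifferent between two women? Such instances are natural: a student may be unable to separate two or three schools, while a school puts hundreds of students in one priority class. To our knowledge, this question has not been studied.

**Our Contributions.** We show that short ties on one side are enough, and we determine the integrality gap exactly. Let
$$
\gamma_2=\frac1{4-2\ln2},\qquad \gamma_L=\frac12-\frac1{4L}\quad(L\ge3).
$$
If the ties of one sex have length at most $L\ge2$, our algorithm GSA-CAP finds a stable matching whose size is within a factor $1+\gamma_L$ of the LP optimum (Theorem 1). This improves the best known ratio for every pair of maximum tie lengths $2\le L<L'$.

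We also examine whether it matters that the strict preferences belong to one sex. Call an instance *locally one-sided* if, in every acceptable pair, at least one member ranks the other without a tie. Both sexes may then have arbitrarily long ties. On these instances GSA-CAP has ratio $2-1/(1+\ln2)$ (Theorem 2). All of these bounds equal the integrality gap (Theorem 3).

| Instances | Previous ratio | New ratio and exact gap |
|---|---|---|
| Ties of length $\le2$ on one side | $3/2$ | $1+\frac1{4-2\ln2}<1.3826$ |
| Ties of length $\le L$ on one side, $L\ge3$ | $3/2$ | $\frac32-\frac1{4L}$ |
| Ties of lengths $\le L$ and $\le L'$, $3\le L<L'$ | $\frac32-\frac1{4L'-2}$ | $\frac32-\frac1{4L}$ |
| Locally one-sided | $3/2$ | $2-\frac1{1+\ln2}<1.4094$ |

Thus, for $L\ge3$, the worst gap already occurs when the other side has ties of length $L+1$, and longer ties do not increase it. Using a different LP, we also obtain the ratio $1+\gamma_L$ for the hospitals/residents problem, whichever side has the short ties (Theorem 4).

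In the algorithms of [11, 14], the LP solution relates a man's priority to how far down his list he has gone. We use the LP solution on the women's side as well, to put a *cap* on the priority that each woman recognizes in each man. The resulting matching has a structure that is symmetric in the two sexes (Lemma 2), and all of our upper bounds follow from it.

**Related Results.** Tie-breaking by priorities is due to Király [12], and priorities derived from the LP are due to [11]. From Lam and Plaxton [14, 15] we take the ideas of raising priorities in small steps, of opening a man's list at thresholds given by the LP, and of charging LP values to matched pairs. They also obtained $1+(1-1/L)^L$ when one side is strict and the other has ties of length at most $L$ [15]. Our proposal process can be viewed as salary adjustment [4] in a market with bounded side payments [8]. It can also be viewed as the Gale-Shapley algorithm on parallel copies of each pair, a device used for $3/2$-approximations in [5, 19].

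On the negative side, the Unique Games Conjecture implies that it is NP-hard to achieve a constant below $4/3$, even if all ties have length at most two [18]. For general instances, the Small Set Expansion Hypothesis implies the same for $3/2$ [7].

## 2 Preliminaries

An instance $I$ consists of $n$ men, a set of women, a nonempty set $A$ of acceptable (man, woman) pairs, and a preference list for each person. We regard the list of a person $v$ as an ordered partition of the pairs containing $v$. Its classes are called *ties*, so a strictly ranked pair forms a tie of length one. The *rank* of a pair for $v$ is the index of its tie. We write $e\succ_v e'$ if $e$ has a smaller rank than $e'$, and $e\succeq_v e'$ if its rank is not larger. The instance is locally one-sided if each $e\in A$ forms a tie of length one for at least one of its members.

A *matching* $M$ is a set of disjoint pairs of $A$, and $M(v)$ denotes the partner of $v$. A person without a partner is *single*. A pair $e\in A\setminus M$ *blocks* $M$ if each of its members is single or strictly prefers $e$ to his or her pair in $M$. The matching is *stable* if no pair blocks it.

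For a vector $x=(x_e)_{e\in A}$, a person $v$, and a pair $e$ containing $v$, put
$$
s_v(e)=\sum_{e'\succ_v e}x_{e'},\qquad t_v(e)=\sum_{e'\succeq_v e}x_{e'},\qquad x(v)=\sum_{e'\ni v}x_{e'}.
$$
The relaxation $LP(I)$ of [11] maximizes $|x|=\sum_e x_e$ subject to $x\ge0$ and
$$
x(v)\le1\qquad\text{for every person }v, \tag{1}
$$
$$
t_m(e)+t_w(e)-x_e\ge1\qquad\text{for every }e=(m,w)\in A. \tag{2}
$$
Its integral solutions are the stable matchings. The *integrality gap* of a class of instances is the supremum, over the class, of the LP optimum divided by the size of a largest stable matching.

For a feasible $x$, the numbers $s_v(e)$ lie in $[0,1]$ and have the following properties.

- **(S1)** If $e\succ_v e'$, then $s_v(e)\le s_v(e')$.
- **(S2)** If $e=(m,w)$, $e\succ_m e'$, and $e\succ_w e''$, then $s_m(e')+s_w(e'')\ge1$.

Property (S2) follows from (2), because $s_m(e')\ge t_m(e)$ and $s_w(e'')\ge t_w(e)$.

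## 3 Approximation Algorithm

Given an optimal LP solution, create two tokens for each pair $e=(m,w)$: an *opening token* of value $s_m(e)$ and a *cap token* of value $1-s_w(e)$. Sort the $2|A|$ tokens by nondecreasing value. Among tokens of equal value, the cap tokens come first, in nonincreasing order of the rank of their pair for its woman. The opening tokens follow, in nondecreasing order of the rank of their pair for its man.

Let $K=n+1$ and $F=2K|A|$, and give the $i$-th token the *position* $Ki$. Let $a(e)$ and $b(e)$ be the positions of the opening token and the cap token of $e$. For $e=(m,w)$, Properties (S1) and (S2) give
$$
\begin{aligned}
e\succ_m e'&\ \Longrightarrow\ a(e)<a(e'),\\
e\succ_w e''&\ \Longrightarrow\ b(e'')<b(e),\\
e\succ_m e'\text{ and }e\succ_w e''&\ \Longrightarrow\ b(e'')\le a(e')-K.
\end{aligned} \tag{3}
$$

Each man $m$ has an integer priority $f(m)$. He may propose along $e$ once $f(m)$ reaches $a(e)$, and the woman values this proposal at $\min\{f(m),b(e)\}$. The variable $g(w)$ stores the value of the proposal that $w$ holds.

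**Algorithm 1** GSA-CAP (Gale-Shapley Algorithm with Capped Priorities)

```
Input: an instance I          Output: a matching M
 1: Compute an optimal solution x of LP(I), and the positions a(e), b(e)
 2: M := ∅;  f(m) := 0 for all men m;  g(w) := 0 for all women w
 3: while some single man m has f(m) ≤ F do
 4:    if some e = (m,w) in A has a(e) ≤ f(m) and min{f(m), b(e)} > g(w) then
 5:       Remove the pair containing w from M, if any, and add e to M
 6:       g(w) := min{f(m), b(e)}
 7:    else
 8:       f(m) := f(m) + 1
 9:    end if
10: end while
11: return M
```

The algorithm makes no use of the tie lengths. Each iteration increases one of the integers $f(m)$ and $g(w)$, none of which exceeds $F+1$, so the running time is polynomial. A matched woman never becomes single, and a man's priority does not change while he is matched. Hence the following hold at termination.

- **(P1)** If $e=(m,w)\in M$, then $a(e)\le f(m)\le F$ and $g(w)=\min\{f(m),b(e)\}$. A single man has $f(m)=F+1$, and a single woman has $g(w)=0$.
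- **(P2)** If $e=(m,w)\in A$ and $a(e)<f(m)$, then $g(w)\ge\min\{f(m)-1,b(e)\}>0$. In particular, $w$ is matched.

For (P2), consider the last increase of $f(m)$. The test in Line 4 failed for $e$ at that time, and $g(w)$ never decreases.

**Lemma 1** *The matching $M$ is stable.*

*Proof* Suppose that $e=(m,w)$ blocks $M$. Either $m$ is single, or he is in a pair $e'\in M$ with $e\succ_m e'$. In both cases $a(e)<f(m)$, by (P1) and (3). By (P2), $w$ is in some pair $e''\in M$. Then $e\succ_w e''$, so $g(w)\le b(e'')<b(e)$, and (P2) forces $g(w)\ge f(m)-1$.

If $m$ is single, this gives $g(w)\ge F\ge b(e)$. Otherwise it gives $g(w)\ge a(e')-1>b(e'')$, by (3) and $K\ge2$. Both are contradictions. $\square$

## 4 Analysis of the Approximation Ratio

### 4.1 Overview of the Analysis

Fix the LP solution $x$ and the output $M$. Apart from stability, we use only the following property of $M$.

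**Lemma 2** *Each matched person $v$ can be given a share $\rho(v)\in[0,1]$ so that the following hold, where a pair $e\ni v$ is called active at $v$ if $v$ is matched and $s_v(e)<\rho(v)$.*

*(i) If $(m,w)\in M$, then $\rho(m)+\rho(w)=1$.*

*(ii) If a pair is active at one of its members, then both members are matched.*

*(iii) If $(m,w)$ is active at both members, then $\rho(m)+\rho(w)\le1$.*

A *charging scheme* is a family of numbers $c_v(e)\ge0$, for $v\in e\in A$, such that $c_v(e)=0$ unless $e$ is active at $v$, and $c_m(e)+c_w(e)\le x_e$ for every $e=(m,w)$. The *credit* of a matched person $v$ is
$$
C(v)=1-x(v)+\sum_{e\ni v}c_v(e).
$$

**Lemma 3** *Every charging scheme satisfies $|x|\le\sum_{(m,w)\in M}\bigl(2-C(m)-C(w)\bigr)$.*

*Proof* Let $X$ be the total $x$-value of the pairs whose members are both matched. By stability, every acceptable pair has a matched member, so $\sum_{v\text{ matched}}x(v)=|x|+X$. By Lemma 2(ii), the sum of all $c_v(e)$ is at most $X$. Hence $\sum_{v\text{ matched}}C(v)\le2|M|-|x|$. $\square$

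We will construct two charging schemes.

**Lemma 4** *If the ties of one sex have length at most $L\ge2$, there is a charging scheme with $C(m)+C(w)\ge1-\gamma_L$ for all $(m,w)\in M$.*

**Lemma 5** *If the instance is locally one-sided, there is a charging scheme with $C(m)+C(w)\ge1/(1+\ln2)$ for all $(m,w)\in M$.*

Since no stable matching has more than $|x|$ pairs, Lemmas 3–5 give our approximation ratios.

**Theorem 1** *If the ties of one sex have length at most $L\ge2$, then $|x|\le(1+\gamma_L)|M|$. Hence GSA-CAP has approximation ratio at most $1+\gamma_L$ on these instances.*

**Theorem 2** *If the instance is locally one-sided, then $|x|\le\bigl(2-\frac1{1+\ln2}\bigr)|M|$. Hence GSA-CAP has approximation ratio at most $2-\frac1{1+\ln2}$ on these instances.*

We prove Lemma 2 in Sec. 4.2, Lemma 4 in Secs. 4.3 and 4.4, and Lemma 5 in Sec. 4.5.

### 4.2 Proof of Lemma 2

Let $z_i$ be the value of the $i$-th token. For $1\le i<2|A|$, choose $j_i\in\{Ki+1,\dots,K(i+1)\}$ that is not the final priority of any man. This is possible because $K>n$. Define $\varphi$ on $\{K,\dots,F\}$ by $\varphi(j)=z_i$ for $Ki\le j<j_i$, and $\varphi(j)=z_{i+1}$ for $j_i\le j\le K(i+1)$. Then $\varphi$ is nondecreasing and maps the position of each token to its value. By the choice of the $j_i$,
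$$
\varphi(f(m)-1)=\varphi(f(m))\qquad\text{whenever }K<f(m)\le F. \tag{4}
$$
For $(m,w)\in M$, set $\rho(m)=\varphi(f(m))$ and $\rho(w)=1-\rho(m)$. This gives (i).

Now let $e=(m,w)$ be any acceptable pair. If $e$ is active at $m$, then $\varphi(a(e))=s_m(e)<\varphi(f(m))$. Hence $a(e)<f(m)$, and $w$ is matched by (P2).

If $e$ is active at $w$, let $m'=M(w)$. Then $\varphi(b(e))=1-s_w(e)>1-\rho(w)=\varphi(f(m'))$, so by (P1),
$$
g(w)=f(m')<b(e). \tag{5}
$$
If $m$ were single, (P2) would give $g(w)\ge b(e)$. So $m$ is matched, which proves (ii).

If $e$ is active at both members, (P2) and (5) give $f(m')\ge f(m)-1$. Since $f(m)>a(e)\ge K$, Equation (4) yields $1-\rho(w)=\varphi(f(m'))\ge\varphi(f(m))=\rho(m)$. This proves (iii). $\square$

Note that the proofs of Lemmas 1 and 2 apply to any numbers $s_v(e)\in[0,1]$ that satisfy (S1) and (S2).

### 4.3 Proof of Lemma 4

The LP and Lemma 2 are symmetric in the sexes, so we may assume that the men have the short ties. Write $\gamma=\gamma_L$ and $\kappa=1-1/L$. Define a nondecreasing function $\lambda:[0,1]\to[0,1]$ by
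$$
\lambda(r)=\begin{cases}0&\text{if }r\le\gamma,\\ 2\gamma&\text{if }r>\gamma\text{ and }L=2,\\ \kappa r+1/L&\text{if }r>\gamma\text{ and }L\ge3.\end{cases}
$$
A woman with share $r$ will take the fraction $\lambda(r)$ of the first $r$ units of $x$-value in her list. A man will take what remains of the pairs active at him.

To make this precise, let $e=(m,w)$ and $r\in[0,1]$. If $x_e>0$, put
$$
q_e(r)=x_e\,\frac{\bigl(\min\{r,t_w(e)\}-s_w(e)\bigr)^+}{t_w(e)-s_w(e)},\qquad
\beta_e(r)=\frac{r\,x_e}{\max\{r,\ 1-t_m(e)+x_e\}},
$$
where $z^+=\max\{z,0\}$. If $x_e=0$, put $q_e(r)=\beta_e(r)=0$. The function $\beta_e$ is nondecreasing and at most $x_e$.

**Lemma 6** *For every woman $w$, pair $e\ni w$, and $r\in[0,1]$:*

*(i) $1-x(w)+\sum_{e'\ni w}q_{e'}(r)\ge r$;*

*(ii) $q_e(r)=0$ if $r\le s_w(e)$;*

*(iii) $q_e(r)\le\beta_e(r)$.*

*Proof* Summing tie by tie gives $\sum_{e'\ni w}q_{e'}(r)=\min\{r,x(w)\}$, which implies (i). Part (ii) is immediate. For (iii), the fraction in the definition of $q_e(r)$ is at most $\min\{1,r/t_w(e)\}$, and $t_w(e)\ge1-t_m(e)+x_e$ by (2). $\square$

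Define $c_w(e)=\lambda(\rho(w))\,q_e(\rho(w))$ if $w$ is matched, and $c_m(e)=x_e-c_w(e)$ if $e$ is active at $m$. All other charges are zero. By Lemma 6(ii) and (iii), this is a charging scheme. By Lemma 6(i), Constraint (1), and $\lambda\le1$, every matched woman satisfies
$$
C(w)\ge\lambda(\rho(w))\,\rho(w). \tag{6}
$$

Next, let $m$ be matched and let $r=1-\rho(m)$. If $e=(m,w)$ is active at $m$ and $c_w(e)>0$, then $e$ is also active at $w$, so $\rho(w)\le r$ by Lemma 2(iii). Since $\lambda$ and $\beta_e$ are nondecreasing,
$$
c_m(e)\ge x_e-\lambda(r)\beta_e(r)\qquad\text{for every }e\text{ active at }m. \tag{7}
$$
The partner of $m$ has share $r$, so Lemma 4 follows from (6) and the next lemma.

**Lemma 7** *Let $m$ be a matched man whose ties have length at most $L$, and let $r=1-\rho(m)$. If (7) holds, then $C(m)+\lambda(r)r\ge1-\gamma$.*

The proof uses the following inequality, which we establish in Sec. 4.4.

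**Lemma 8** *Let $\gamma<r<1$ and $1=y_0>y_1>\dots>y_{k-1}>r\ge y_k\ge0$. Put*
$$
N=\sum_{j=1}^k\frac{y_{j-1}-y_j}{\max\{r,\ \kappa y_j+y_{j-1}/L\}}. \tag{8}
$$
*Then $y_k+\lambda(r)\,r\,(N-1)\le\gamma$.*

*Proof of Lemma 7* The pairs active at $m$ make up an initial sequence of ties in his list. Suppose that $k$ of these ties have positive $x$-value. Let $y_0=1$, and let $y_j=1-t_m(e)$ for $e$ in the $j$-th of them. This tie has value $d_j=y_{j-1}-y_j$, and $y_{j-1}>r$ because its pairs are active.

For $r>0$, the function $\xi\mapsto\xi/\max\{r,y_j+\xi\}$ is concave on $[0,\infty)$ and vanishes at $0$. The $j$-th tie has at most $L$ pairs. By Jensen's inequality, the sum of $\beta_e(r)$ over this tie is therefore at most
$$
\frac{r\,d_j}{\max\{r,\ y_j+d_j/L\}}.
$$
This also holds for $r=0$, when both quantities vanish. Since $y_j+d_j/L=\kappa y_j+y_{j-1}/L$, Inequality (7) gives
$$
C(m)\ge\bigl(1-x(m)\bigr)+1-y_k-\lambda(r)rN,
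$$
with $N$ defined by (8).

If $y_k>r$, then every pair in his list is active, so $1-x(m)=y_k$. In this case, append the term $r$ to the sequence and increase $k$ by one, which can only increase $N$. In either case we now have
$$
y_k\le r\qquad\text{and}\qquad C(m)\ge1-y_k-\lambda(r)rN.
$$
If $r\le\gamma$, then $\lambda(r)=0$ and $C(m)\ge1-r\ge1-\gamma$. If $r=1$, the claim follows from $C(m)\ge0$ and $\lambda(1)\ge2\gamma\ge1-\gamma$. Otherwise it follows from Lemma 8. $\square$

### 4.4 Proof of Lemma 8

Write $\lambda=\lambda(r)$, and define
$$
\psi(z,y)=\frac{z-y}{\kappa y+z/L},\qquad
H(z)=\begin{cases}\ln(1/z)&\text{if }L=2,\\ \psi(1,z)&\text{if }L\ge3.\end{cases}
$$
On $(0,1]$ the function $H$ is convex and decreasing, and $H(1)=0$. We first show that
$$
H(z)+\psi(z,y)\le H(y)\qquad\text{for }r\le y\le z\le1. \tag{9}
$$
For $L=2$ this is the standard inequality $2(z-y)/(z+y)\le\ln(z/y)$. For $L\ge3$, put $P=L-1$. Then
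$$
H(y)-H(z)-\psi(z,y)=\frac{L\,(z-y)(1-z)(P^2y-1)}{(1+Py)(1+Pz)(z+Py)},
$$
which is nonnegative because $y>\gamma>1/4\ge1/P^2$.

Let $z=y_{k-1}$. For $j<k$, the $j$-th term of (8) equals $\psi(y_{j-1},y_j)$, so by (9) these terms sum to at most $H(z)$. It therefore suffices to show that
$$
V(y)=y+\lambda r\left(H(z)-1+\frac{z-y}{\max\{r,\ \kappa y+z/L\}}\right)
$$
is at most $\gamma$ for $0\le y\le r$.

The two arguments of the maximum are equal at $y^*=z-(z-r)/\kappa$, and $y^*\le r$. For $y\le y^*$, the function $V$ is linear with slope $1-\lambda\ge0$. For $y\ge y^*$, it is convex. Hence its maximum on $[0,r]$ is attained at $r$ or at $\max\{y^*,0\}$.

To bound these values, consider the convex function
$$
W(\zeta)=\zeta-\frac{(1-\lambda)(\zeta-r)}{\kappa}+\lambda r\bigl(H(\zeta)-1\bigr).
$$

- By (9), $V(r)\le W(r)$.
- If $z\le Lr$, then $y^*\ge0$ and $V(y^*)=W(z)$.
- If $z>Lr$, then $y^*<0$ and $V(0)=\lambda r(H(z)-1+L)\le\lambda r(H(Lr)-1+L)=W(Lr)$.

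By convexity, it remains to check that $W\le\gamma$ at the two points $r$ and $\min\{1,Lr\}$.

*Case $L\ge3$.* Here $Lr>L\gamma>1$, $1-\lambda=\kappa(1-r)$, and $\lambda H(r)=1-r$. Thus
$$
W(r)=r+r(1-r)-\lambda r,\qquad W(1)=1-(1-r)^2-\lambda r.
$$
Both equal $(1+\kappa)\,r(1-r)$, which is at most $(1+\kappa)/4=\gamma$.

*Case $L=2$.* Here $\lambda=2\gamma$ and $1/\lambda=2-\ln2$. Since $u(1-\ln u)\le1$ for all $u>0$,
$$
W(r)=\lambda r\left(\frac1\lambda-\ln r-1\right)=\gamma\cdot2r\bigl(1-\ln(2r)\bigr)\le\gamma.
$$
If $r\le1/2$, then $W(2r)=\lambda r(1-\ln(2r))=W(r)$. If $r>1/2$, then
$$
W(1)=1-2(1-\lambda)(1-r)-\lambda r=\gamma-(3\lambda-2)\left(r-\tfrac12\right)\le\gamma,
$$
because $\lambda>2/3$. $\square$

### 4.5 Proof of Lemma 5

Let
$$
\mu=\frac1{1+\ln2}=0.5906\ldots,\qquad \sigma=\frac{1-\mu}{1-\ln2}=1.334\ldots.
$$
For $r\in[0,1]$, let $\alpha(r)$ be the point of $[0,\mu]$ nearest to $\mu/2+\sigma(r-1/2)$. Then $\alpha$ is nondecreasing and $\alpha(r)+\alpha(1-r)=\mu$. By Lemma 2(i), it suffices to give every matched person $v$ a credit of at least $\alpha(\rho(v))$.

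**Lemma 9** *For $r\in[0,1]$, we have $\alpha(r)\le r$ and $\alpha(r)\le r+\alpha(1-r)\ln(1-r)$, where the last product is read as $0$ when $r=1$.*

*Proof* The first inequality is clear for $r\ge\mu$. For $r<\mu$, it holds because $\mu/2+\sigma(r-1/2)-r$ is increasing in $r$ and negative at $r=\mu$.

For the second, let $E(r)=r+\alpha(1-r)\ln(1-r)-\alpha(r)$. If $\alpha(r)=\mu$, then $E(r)=r-\alpha(r)\ge0$. If $\alpha(r)=0$, then $E(r)\ge r+(1-r)\ln(1-r)\ge0$. On the remaining open interval, which contains $1/2$,
$$
E''(r)=\frac{2\sigma}{1-r}-\frac{\alpha(1-r)}{(1-r)^2}\ge\frac{2\sigma-1}{1-r}>0.
$$
Also $E(1/2)=\frac12-\frac\mu2(1+\ln2)=0$ and $E'(1/2)=1-\mu-\sigma(1-\ln2)=0$. So $E\ge0$ on this interval too. $\square$

For a matched person $v$ with share $r$, define
$$
\Phi_v(z)=\min\left\{\alpha(r),\ \int_0^{\min\{z,r\}}\left(1-\frac{\alpha(1-r)}{1-\xi}\right)d\xi\right\}\qquad(0\le z\le1).
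$$
The integrand is nonincreasing, and by Lemma 9 it lies in $[0,1]$ for $\xi<r$. So $\Phi_v$ is concave, its slopes lie in $[0,1]$, and $\Phi_v(0)=0$. Lemma 9 also shows that $\Phi_v(z)=\alpha(r)$ for $z\ge r$. For $x_e>0$, set
$$
c_v(e)=x_e\,\frac{\Phi_v(t_v(e))-\Phi_v(s_v(e))}{t_v(e)-s_v(e)},
$$
and let all other charges be zero. Then $0\le c_v(e)\le x_e$, and $c_v(e)=0$ unless $e$ is active at $v$. Summing tie by tie,
$$
C(v)=1-x(v)+\Phi_v(x(v))\ge\Phi_v(1)=\alpha(\rho(v)).
$$

It remains to check that $c_u(e)+c_v(e)\le x_e$ when $x_e>0$ and $e$ is active at both of its members $u$ and $v$. Name them so that $e$ forms a tie of length one for $v$, and let $s=s_v(e)<\rho(v)$. Then $t_v(e)-x_e=s$, so $t_u(e)\ge1-s$ by (2). The slopes of $\Phi_v$ to the right of $s$ are at most the integrand at $s$, so
$$
c_v(e)\le x_e\left(1-\frac{\alpha(1-\rho(v))}{1-s}\right).
$$
By the concavity of $\Phi_u$ and Lemma 2(iii),
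$$
c_u(e)\le x_e\,\frac{\Phi_u(t_u(e))}{t_u(e)}\le x_e\,\frac{\alpha(\rho(u))}{1-s}\le x_e\,\frac{\alpha(1-\rho(v))}{1-s}.
$$
Adding the two bounds completes the proof. $\square$

## 5 Integrality Gaps

We now show that the constants in Theorems 1 and 2 are the best possible relative to $LP(I)$.

**Theorem 3** *(i) For $L\ge2$, the integrality gap for instances in which the men's ties have length at most $L$ is $1+\gamma_L$. For $L\ge3$, it is attained by an instance in which the women's ties have length at most $L+1$.*

*(ii) The integrality gap for locally one-sided instances is $2-1/(1+\ln2)$.*

The upper bounds are Theorems 1 and 2. For the lower bounds, we take unbalanced versions of the central parts of the two instances in [11], and join them by the following lemma.

**Lemma 10** *Let $J$ be an instance with $\nu$ men and $\nu$ women, and let $x$ be feasible for $LP(J)$ with $x(v)\ge1/2$ for all $v$. By adding persons, and pairs that both members rank strictly, $J$ can be extended to an instance with integrality gap at least $2-|x|/\nu$.*

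*Proof* To the list of each person $v$, append the missing members of the opposite sex of $J$ in any strict order. Then append a new person $v'$ who accepts only $v$. Give the pair $\{v,v'\}$ the value $1-x(v)$, and give the other new pairs the value $0$.

Constraint (1) clearly holds. Constraint (2) is unchanged for the old pairs. It holds for a new pair inside $J$ because $x(m)+x(w)\ge1$, and for $\{v,v'\}$ because there $t_v=1$. The new solution has value $|x|+\sum_v(1-x(v))=2\nu-|x|$.

Suppose that, in some matching, a man of $J$ is not matched to a woman of $J$. Then some woman of $J$ is not matched to a man of $J$, and these two block the matching. Hence every stable matching has size $\nu$. $\square$

We use two kinds of blocks.

The block $B(p,q)$ has $p$ men and $q$ women, with $p,q\ge1$ and $|p-q|\le1$. Each person's list is a single tie containing all members of the opposite sex. Give every pair the value $1/(p+q-1)$. Then (2) holds with equality, $1/2\le x(v)\le1$ for all $v$, and the total value is $pq/(p+q-1)$.

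For $k\ge2$, the block $S_k$ has $k$ men and the women $w_1,\dots,w_\ell$, where $\ell$ is the least integer with $(1-1/k)^\ell\le1/2$. Each man has the strict list $w_1,\dots,w_\ell$, and each woman ties all $k$ men. Give every pair containing $w_j$ the value $\frac1k(1-1/k)^{j-1}$. Then (2) holds with equality, and both
$$
x(m)=1-(1-1/k)^\ell\qquad\text{and}\qquad x(w_j)=(1-1/k)^{j-1}
$$
lie in $[1/2,1]$. As $k\to\infty$, we have $\ell=(\ln2+o(1))k$, and the total value is $(1/2+o(1))k$.

### 5.1 Short Ties on One Side

Let $J$ be the disjoint union of $B(L+1,L)$ and $B(L-1,L)$. The men's ties have length $L$, and the women's have length at most $L+1$. We have $\nu=2L$ and $|x|=\frac{L+1}2+\frac L2$. Lemma 10 gives a gap of at least
$$
2-\frac{2L+1}{4L}=\frac32-\frac1{4L},
$$
which proves Theorem 3(i) for $L\ge3$.

For $L=2$ and large $k$, let $J$ consist of $S_k$ and $k-\ell$ copies of $B(1,2)$. The men's ties have length at most two, $\nu=2k-\ell$, and $|x|=(1/2+o(1))k+k-\ell$. The bound of Lemma 10 tends to
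$$
2-\frac{3/2-\ln2}{2-\ln2}=1+\frac1{4-2\ln2}.
$$

### 5.2 Locally One-Sided Ties

Let $J$ consist of $S_k$ and a second copy of $S_k$ with the sexes exchanged. This instance is locally one-sided, and so is its extension. We have $\nu=k+\ell$ and $|x|=(1+o(1))k$, so the bound of Lemma 10 tends to $2-1/(1+\ln2)$. This completes the proof of Theorem 3. $\square$

## 6 The Hospitals/Residents Problem

In this variant the men are residents, and the women are replaced by hospitals. A hospital $h$ can take up to $u_h$ residents, and we may assume $1\le u_h\le n$. A pair $(m,h)\in A\setminus M$ blocks $M$ if $m$ is single or strictly prefers $h$ to his hospital, and $h$ is not full or strictly prefers $m$ to one of its residents.

In the *cloned instance*, $h$ is replaced by $u_h$ women called its *seats*. Each seat has the list of $h$, and the seats take the place of $h$ within its tie in each resident's list. By the definitions, a matching of the cloned instance is stable exactly when the assignment it induces is stable. Cloning lengthens the residents' ties, so Theorem 1 does not directly cover the case where these are the short ones.

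**Theorem 4** *Let $L\ge2$. If all residents' ties, or all hospitals' ties, have length at most $L$, then a largest stable assignment can be approximated within $1+\gamma_L$ in polynomial time.*

*Proof* If the hospitals have the short ties, apply Theorem 1 to the cloned instance. Suppose that the residents have them.

*The relaxation.* We use variables for the cutoff of each hospital, a device familiar from integer programs for college admissions [1]. Say that $h$ is in *state* $k$ if it is full and its worst resident has rank $k$. One additional state, numbered last, means that $h$ is not full. The variable $p_{h,k}$ indicates that $h$ is in state $k$. For $e=(m,h)$, the variable $x_{e,k}$ indicates that $h$ is in state $k$ and $e$ is used. Let $k(e)$ be the rank of $e$ for $h$.

Put $x_e=\sum_kx_{e,k}$ and $P_{h,k}=\sum_{i\le k}p_{h,i}$. Define $s_m$, $t_m$, $x(m)$, and $x(h)$ from the $x_e$ as before. Maximize $|x|$ over nonnegative variables subject to
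$$
x(m)\le1,\qquad \sum_kp_{h,k}=1,\qquad \sum_{e\ni h}x_{e,k}\le u_h\,p_{h,k}, \tag{10}
$$
$$
x_{e,k}\le p_{h,k},\qquad x_{e,k}=0\ \text{ for }k<k(e), \tag{11}
$$
$$
t_m(e)+P_{h,k(e)}-x_{e,k(e)}\ge1. \tag{12}
$$
Every stable assignment gives a feasible solution. Indeed, if $t_m(e)=1$, then (12) follows from (11). If $t_m(e)=0$, then $x_e=0$ and stability forces $P_{h,k(e)}=1$.

*The algorithm.* Take an optimal solution. For $e=(m,h)$ and each seat $w$ of $h$, give the cloned pair $(m,w)$ the numbers $s_m(e)$ and $s_w(e)=P_{h,k(e)-1}$. These satisfy (S1), and they satisfy (S2) by (12). Run Lines 2–11 of GSA-CAP on the cloned instance, with the positions determined by these numbers. Lemmas 1 and 2 provide a stable matching $M$ and shares $\rho$.

*The analogue of Lemma 6.* For a hospital $h$ and $r\in[0,1]$, let
$$
\theta_k=\frac{(\min\{r,P_{h,k}\}-P_{h,k-1})^+}{p_{h,k}},
$$
with $\theta_k=0$ if $p_{h,k}=0$. Then $0\le\theta_k\le1$ and $\sum_k\theta_kp_{h,k}=r$. Redefine $q_e(r)=\sum_k\theta_kx_{e,k}$ for $e\ni h$, and keep the definition of $\beta_e$. By (10),
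$$
u_h-x(h)\ge\sum_k\theta_k\Bigl(u_hp_{h,k}-\sum_{e\ni h}x_{e,k}\Bigr)=u_hr-\sum_{e\ni h}q_e(r). \tag{13}
$$
By (11), $q_e(r)=0$ if $r\le P_{h,k(e)-1}$.

We claim that again $q_e(r)\le\beta_e(r)$. Put $y=1-t_m(e)$, $z=x_{e,k(e)}$, and $t=P_{h,k(e)}$, so that $t\ge y+z$ by (12). Since $q_e(r)\le x_e$, we may assume that $r<y+x_e$ and $q_e(r)>0$. If $r\le t$, then
$$
q_e(r)=\theta_{k(e)}z\le\frac{rz}t\le\frac{rz}{y+z}\le\frac{rx_e}{y+x_e}.
$$
If $r>t$, then by (11),
$$
q_e(r)\le z+(r-t)\le r-y\le\frac{rx_e}{y+x_e},
$$
where the last step uses $r<y+x_e$. This proves the claim.

*The charges.* For a full hospital $h$, let
$$
c_h(e)=\frac1{u_h}\sum_{w\text{ seat of }h}\lambda(\rho(w))\,q_e(\rho(w)),\qquad C(h)=u_h-x(h)+\sum_{e\ni h}c_h(e).
$$
For any other hospital, let $c_h(e)=0$ and let $C(h)$ be its number of residents. In both cases $C(h)\ge\sum_w\lambda(\rho(w))\rho(w)$, where $w$ ranges over the occupied seats of $h$. For a full hospital this follows by applying (13) to each seat.

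If $m$ is matched and $s_m(e)<\rho(m)$, call $e=(m,h)$ active at $m$ and let $c_m(e)=x_e-c_h(e)$. Otherwise let $c_m(e)=0$. Define $C(m)$ as before. If $e$ is active at $m$, then every seat $w$ that contributes to $c_h(e)$ has $\rho(w)\le1-\rho(m)$, by Lemma 2(iii). Hence (7) holds. The proof of Lemma 7 uses only (7) and the list of $m$, so it applies to his original list, whose ties have length at most $L$. Pairing each matched resident with his seat, we obtain
$$
\sum_{m\text{ matched}}C(m)+\sum_hC(h)\ge(1-\gamma_L)|M|.
$$

Finally, by stability, every acceptable pair contains a matched resident or a full hospital. By Lemma 2(ii), a pair with a positive charge contains both, and its two charges sum to at most $x_e$. Therefore
$$
\begin{aligned}
|x|&\le\sum_{m\text{ matched}}x(m)+\sum_{h\text{ full}}x(h)-\sum_{e=(m,h)}\bigl(c_m(e)+c_h(e)\bigr)\\
&=2|M|-\sum_{m\text{ matched}}C(m)-\sum_hC(h)\ \le\ (1+\gamma_L)|M|.\qquad\square
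\end{aligned}
$$

## 7 Concluding Remarks

A bound on the tie length of one side keeps MAX SMTI approximable within a constant below $3/2$, and a single rounding algorithm attains the integrality gap for every such bound $L\ge2$. For maximum tie lengths $3\le L<L'$, the gap does not depend on $L'$. For $L=2$ and a fixed $L'\ge3$, our results only place it between $11/8$ and $1+\gamma_2<1.3826$.

Our lower bounds concern the LP and are not hardness results. It also remains to determine the gap for the class that contains both of ours, in which every acceptable pair lies in a tie of length at most $L$ for at least one of its members.
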